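\documentclass{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{esint}
\usepackage{cite}
\title{Corners of Domains which Minimize the Buckling Load in a Polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

\begin{abstract}
We minimize the buckling load of a clamped plate plus $\kappa$ times its area among all plates contained in a planar polygon. We assume that one angle of the polygon is smaller than a critical angle of about $146^\circ$, so that squares and triangles are admissible. We prove that for small $\kappa$ the free boundary of every optimal plate has at least $c\log(1/\kappa)$ reentrant corners of opening about $257^\circ$. The eigenfunction changes its sign at each of them. Thus, optimal domains for the first buckling eigenvalue in a convex container need be neither convex nor smooth, and they can have arbitrarily many branch points.
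\end{abstract}

\section{Introduction}
By the Faber--Krahn inequality, the disk minimizes the first Dirichlet eigenvalue of the Laplacian among plane domains of given area. If the domains have to lie in a container into which the disk does not fit, the optimal domain is no longer explicit. Still, the part of its boundary inside the container is analytic. T.~Brian\c{c}on and J.~Lamboley \cite{BL} deduced this from the theory of H.\,W.~Alt and L.\,A.~Caffarelli \cite{AC}.

We study the corresponding question for the buckling load
\[
 \Lambda(\Omega):=\min_{v\in H^{2,2}_0(\Omega)\setminus\{0\}}\J(v),\qquad
 \J(v):=\frac{\int|\Delta v|^2dx}{\int|\nabla v|^2dx}.
\]
In 1951, G.~P\'olya and G.~Szeg\H{o} conjectured that the ball is optimal here as well \cite{PS}. An argument of H.\,F.~Weinberger and B.~Willms confirms this in the plane if a smooth, simply connected minimizer exists (see \cite{AB}). K.~Stollenwerk \cite{St} therefore treated the minimization in a container as a free boundary problem for the eigenfunction $u$. Her paper ends with the problem of excluding \emph{branch points}, that is, points of the free boundary in every neighbourhood of which $u$ takes both signs. She points out that they would be ruled out by smoothness of the free boundary, or by a positive lower bound for $|\Delta u|$ next to it. Proofs of the P\'olya--Szeg\H{o} conjecture by a different method have recently been given, see \cite{DSZ1,DSZ2}. They do not describe the minimizers in containers which are too narrow for the optimal ball.

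In the plane, J.~Lamboley and M.~Nahon \cite{LN} listed the possible types of free boundary points by means of a monotonicity formula of S.~Dipierro, A.~Karakhanyan and E.~Valdinoci \cite{DKV}. G.~De~Philippis, J.~Hirsch and M.~Nahon \cite{DHN} then established the $C^{1,1}$ regularity, which removes one type from this list. Two singularities remain. The first is a corner of opening $t_1\approx1.43\pi$, where $t_1$ is the first positive root of $\tan t=t$. The second is a junction point, at which the complement of the domain has density zero and near which its structure is not understood. The angle $t_1$ had appeared earlier in solutions of the optimality conditions for profiles in Stokes flow \cite{Ri} and for elastic cavities \cite{CGMS}. A partial classification of global minimizers of the model problem is given in \cite{GM}. These works do not decide whether an optimal domain for the buckling load is ever singular.

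We show that this happens already in a square, and that the number of singular points is unbounded. Let $D\subset\R^2$ be the interior of a simple polygon and set $\Oo(v):=\{v\neq0\}$. The problem of \cite{St} in the container $D$ reads
\begin{equation}\tag{$P$}\label{P}
 \boxed{\text{Minimize }\J(v)\text{ among all }v\in H^{2,2}_0(D)\setminus\{0\}\text{ with }|\Oo(v)|\le\omega_0.}
\end{equation}
We work with a linear penalization of the area. For $0<\kappa\le1$ we consider
\begin{equation}\tag{$P_\kappa$}\label{Pk}
 \boxed{\text{Minimize }\I_\kappa(v):=\J(v)+\kappa|\Oo(v)|\text{ among all }v\in H^{2,2}_0(D)\setminus\{0\}.}
\end{equation}
Each solution $u$ of \eqref{Pk} solves \eqref{P} with $\omega_0=|\Oo(u)|$. Let $\alpha_c\approx146.3^\circ$ be the root of $\sin\alpha_c=\alpha_c|\cos t_1|$ in $(0,\pi)$. Our main result is Theorem~\ref{thm:main}:
\begin{quote}\itshape
If $D$ has an interior angle smaller than $\alpha_c$ and $\kappa$ is small, then the free boundary of every solution of \eqref{Pk} has at least $c(D)\log(1/\kappa)$ corners of opening $t_1$ inside $D$.
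\end{quote}
Each corner is a branch point. Hence neither the smoothness nor the lower bound for $|\Delta u|$ asked for in \cite{St} holds in general convex containers.

The proof follows the nodal lines of the harmonic function $\U=\Delta u+\J(u)u$. Near a vertex, the eigenfunctions of $D$ oscillate like Moffatt's eddies \cite{Mo,KKM}. This produces many nodal lines of $\U$, and each of them has to end somewhere. In Section~\ref{sec:wall} we show that it cannot end on a side of $D$. The main difficulty is that it might end at a junction point, where the sign of $\Delta u$ could change through ever smaller pieces of smooth free boundary. In Section~\ref{sec:junction} we prove that such a configuration is unstable. Sections~\ref{sec:vertex} and~\ref{sec:main} contain the counting argument.

\section{The Penalized Problem}\label{sec:pen}
In this section we derive the basic estimates and collect the known results about the free boundary. We do not use the regularity results of \cite{St}.

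Problem \eqref{Pk} has a solution by the direct method, since $|\Oo(v)|$ is lower semicontinuous under uniform convergence. Throughout, $u$ denotes a solution which is normalized by
\[
 \int_D|\nabla u|^2dx=\frac1\kappa .
\]
We write $\Lambda:=\J(u)$, $\U:=\Delta u+\Lambda u$ and $v_{x,r}:=r^{-2}v(x+r\,\cdot)$. Comparison with an eigenfunction of $D$ gives
\begin{equation}\label{eq:Lambda}
 \Lambda(D)\le\Lambda\le\Lambda(D)+\kappa|D|.
\end{equation}
We set $\E(v):=\int(|\Delta v|^2+\chi_{\{v\ne0\}})\,dx$. By a \emph{minimizer of $\E$} in an open set we mean a local minimizer with respect to all compactly supported perturbations.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] There is a constant $C_u$ such that $\E(u)\le\E(v)+C_u\|u-v\|_{L^2}$ for all $v\in H^{2,2}_0(D)$.
\item[(b)] There are $r_0,C>0$, depending only on $D$, with the following property. Let $B=B_r(x)$ with $r\le r_0$, and let $v\in u+H^{2,2}_0(B\cap D)$ solve $\Delta^2v+\Lambda\Delta v=0$ in $B\cap D$. Then
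\begin{equation}\label{eq:comp}
 \int|D^2(u-v)|^2dx\le C\,|\{u=0\}\cap B\cap D|.
\end{equation}
\item[(c)] If in addition $B\subset D$, then $\|D^2u\|^2_{L^\infty(B_{r/2}(x))}\le C\big(1+\fint_B|D^2u|^2dx\big)$.
\end{itemize}
\end{lemma}
\begin{proof}
With $m:=|\Oo(u)|-|\Oo(v)|\le|D|$, the minimality of $u$ reads
\begin{equation}\label{eq:min}
 \int|\Delta v|^2dx\ge(\Lambda+\kappa m)\int|\nabla v|^2dx .
\end{equation}
Note that $(\Lambda+\kappa m)/\kappa=\int|\Delta u|^2dx+m$. If this number is negative, (a) is trivial. Otherwise we insert $\int|\nabla v|^2dx\ge1/\kappa-2\|\Delta u\|_{L^2}\|u-v\|_{L^2}$ into \eqref{eq:min}.

For (b), let $Q(w):=\int(|\Delta w|^2-\Lambda|\nabla w|^2)\,dx$. If $r_0$ is small, then $Q(w)\ge\frac12\int|D^2w|^2dx$ on $H^{2,2}_0(B)$. Hence $v$ exists and satisfies $\|\nabla v\|_{L^2}\le C\|\Delta u\|_{L^2}\le C\kappa^{-1/2}$. The equation for $v$ and $Q(u)=0$ give $Q(v)=-Q(u-v)$. Since $m\ge-|\{u=0\}\cap B\cap D|$, inequality \eqref{eq:min} implies \eqref{eq:comp}.

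For (c) we apply \cite[Theorem~1]{DHN} to a fixed multiple of $D^2u$. This theorem yields the asserted bound for a map $\phi$ if on each smaller ball $B'$ of radius $s$ there is a map $\phi'$ with
\[
 \int_{B'}|\phi-\phi'|^2dx\le|B'\cap\{\phi=0\}|,\qquad
 s^2\|\nabla\phi'\|^2_{L^\infty(\frac12B')}\le C\fint_{B'}\Big|\phi'-\fint_{B'}\phi'\Big|^2dx .
\]
We take for $\phi'$ the same multiple of $D^2v$. The first condition follows from \eqref{eq:comp}. The second is an interior estimate, because the entries of $D^2v$ and the constants solve the equation for $v$. The theorem also requires that $\{\phi=0\}$ has neither zero nor full measure in $B$. In these two cases $u=v$ or $D^2u=0$ in $B$, and (c) is clear.
\end{proof}

For a $C^1$ function $v$ we introduce the open sets
\[
 \Omega(v):=\{v\ne0\}\cup\{\nabla v\ne0\},\qquad
 \Omega^*(v):=\{x:\ |\{v=0\}\cap B_r(x)|=0\text{ for some }r>0\}.
\]
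Then $\Omega(v)\subset\Omega^*(v)\subset\overline{\Omega(v)}$ and $|\Omega(v)|=|\Oo(v)|$. We call $\Omega(u)$ the optimal domain and $D\cap\partial\Omega(u)$ the free boundary. By \eqref{eq:comp}, the function $\U$ is harmonic in $\Omega^*(u)$.

By Lemma~\ref{lem:basic}(a), small rescalings of $u$ are quasi-minimizers in the sense of \cite{LN}. The following statements are therefore contained in \cite[Theorems~3, 4, 5, 8, 19, Sections~2 and~6.1]{LN}. The explosion points of \cite{LN} do not occur, by Lemma~\ref{lem:basic}(c) and \cite[Corollary~2]{DHN}.

\begin{theorem}[Lamboley, Nahon]\label{thm:LN}
Let $v$ be a minimizer of $\E$ in a planar open set, or let $v=u$ in $D$.
\begin{itemize}
\item[(i)] A sequence of minimizers of $\E$, or of rescalings $u_{x_k,r_k}$ with $r_k\to0$, which is bounded in $H^{2,2}_{loc}$ has a subsequence converging in $H^{2,2}_{loc}$ and in $C^1_{loc}$ to a minimizer of $\E$. The sets $\Oo(\cdot)$ converge in $L^1_{loc}$.
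\item[(ii)] For $x\in\overline{\Omega(v)}$ and small $r$ there holds $\|v_{x,r}\|_{H^{1,2}(B_1)}\ge c>0$.
\item[(iii)] At each free boundary point $x$, the functions $v_{x,r}$ converge as $r\to0$ to a two-homogeneous minimizer of $\E$. Up to sign and rotation, a nonzero two-homogeneous minimizer has one of three forms.
\begin{itemize}
\item It is $(x_2)_+^2/2$. Then $x$ is called \emph{regular}. Near $x$, the set $\Omega(v)$ is the epigraph of a $C^{1,\gamma}$ function, and $\Delta v$ is continuous up to its graph with value $1$ or $-1$. For minimizers of $\E$, the graph is analytic and $v$ is analytic up to it.
\item It is $\frac{r^2}{4}\big(1-\cos2\vartheta-(2\vartheta-\sin2\vartheta)/t_1\big)\chi_{\{0<\vartheta<t_1\}}$. Then $x$ is called a \emph{corner}. Near $x$, the free boundary consists of two regular arcs which meet at the angle $t_1$ and on which $\Delta v$ has opposite signs.
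\item It is a polynomial. If it has the form $\lambda x_2^2/2$, then $|\lambda|\ge1$. It has this form whenever $x\notin\Omega^*(v)$, and then $x$ is called a \emph{junction point}.
\end{itemize}
\item[(iv)] There is a scale invariant quantity $W(v,x,r)$, continuous under the convergence in (i), whose limit as $r\to0$ in these three cases is $\pi/2$, $t_1/2$ and $\pi$. For minimizers of $\E$ it is nondecreasing in $r$, and it is constant only if $v$ is two-homogeneous about $x$. For $u$ it is nondecreasing up to an error which tends to zero with $r$, locally uniformly in $x$.
\item[(v)] If $r$ is small and $v_{x,r}$ is close to $\pm(x_2)_+^2/2$ in $H^{1,2}(B_1)$, then $\Omega(v_{x,r})\cap B_{1/2}$ is the epigraph of a function with small $C^{1,\gamma}$ norm.
\end{itemize}
\end{theorem}

The corner profile is odd with respect to the bisector of its sector. Thus every corner is a branch point.

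\begin{lemma}\label{lem:limit}
Let $v_k\to v$ as in Theorem~\ref{thm:LN}(i). Set $\U_k:=\Delta v_k$ for minimizers of $\E$, and $\U_k:=\U(x_k+r_k\cdot)$ for rescalings of $u$.
\begin{itemize}
\item[(a)] Let $z_k\in\Omega^*(v_k)$, $\U_k(z_k)=0$ and $z_k\to z$. Then $z\in\overline{\Omega(v)}$, and $z$ is not a regular point. If $z\in\Omega(v)$, then $\Delta v(z)=0$.
\item[(b)] Every corner of $v$ is a limit of corners of the functions $v_k$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $z$ be a regular point of $v$. By (v), there is a ball around $z$ in which the free boundary of $v_k$ is a single regular arc for large $k$. On this arc $\U_k$ has a constant value $\sigma_k=\pm1$. The functions $|\U_k-\sigma_k|\chi_{\Omega(v_k)}$ are subharmonic, and so are their $L^2$ limits $|\Delta v-\sigma|\chi_{\Omega(v)}$. This excludes a jump, so that $\sigma_k=\Delta v(z)$ for large $k$. The mean value inequality now gives $|\U_k-\sigma_k|\le\frac12$ in $\Omega(v_k)$ in a fixed neighbourhood of $z$. Together with (ii) and the convergence of the harmonic functions $\U_k$ in $\Omega(v)$, this proves (a).

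Let $z$ be a corner of $v$ and let $B$ be a small ball around $z$. By (iv), for large $k$ every free boundary point of $v_k$ in $\overline B$ is regular or a corner. By (ii), (v) and the first paragraph, the free boundary of $v_k$ crosses $\partial B$ exactly twice, transversally and with opposite signs of $\Delta v_k$. If there were no corner in $B$, the two crossing points would be joined by a regular arc. The sign is constant along such an arc, a contradiction.
\end{proof}

\section{The Minimizer along the Sides of the Container}\label{sec:wall}
The aim of this section is to keep the zeros of $\U$ away from the open sides of $D$. Let $p$ be a point on a side, let $e$ be the inner normal, and let $r\le r_0$ be such that $B_r^+:=B_r(p)\cap D$ is a half disk. We define
\[
 \lambda(p,r):=\fint_{B_r^+}\partial_{ee}u\,dx,\qquad
 d(p,r):=\Big(\fint_{B_r^+}|D^2u-\lambda(p,r)\,e\otimes e|^2dx\Big)^{1/2}.
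\]
The next lemma adapts the iteration of \cite{DHN} to a clamped side.

\begin{lemma}\label{lem:sign}
After decreasing $r_0$, there is a constant $M_0=M_0(D)$ with the following property. If $|\lambda(p,r)|\ge M_0(1+d(p,r))$, then $u$ and $\U$ have the strict sign of $\lambda(p,r)$ on the segment $\{p+te:0<t\le r/2\}$.
\end{lemma}
\begin{proof}
We omit $p$ and write $\varepsilon^2:=|\{u=0\}\cap B_r^+|/|B_r^+|$. Since $D^2u=0$ almost everywhere on $\{u=0\}$, we have $\varepsilon\le\min\{1,d(r)/|\lambda(r)|\}$. Let $v$ be as in Lemma~\ref{lem:basic}(b) and let $y:=(x-p)\cdot e$. The function $v-\lambda(r)y^2/2$ is clamped on the side, and $\Delta^2+\Lambda\Delta$ maps it to the constant $-\Lambda\lambda(r)$. Boundary regularity and \eqref{eq:comp} give
\[
 r\sup_{B^+_{r/2}}|D^3v|\le C\big(d(r)+\varepsilon+|\lambda(r)|r^2\big).
\]
Moreover, $D^2v(p)$ is a multiple of $e\otimes e$. Using \eqref{eq:comp} again, we find $\tau=\tau(D)\in(0,\frac12)$ and $C_1=C_1(D)$ with
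\begin{equation}\label{eq:iter}
 d(\tau r)\le\tfrac14d(r)+|\lambda(r)|r^2+C_1\min\Big\{1,\frac{d(r)}{|\lambda(r)|}\Big\}.
\end{equation}
In addition, $|\lambda(s)-\lambda(r)|+d(s)\le2d(r)/\tau$ for $\tau r\le s\le r$.

Let $\lambda_j$ and $d_j$ be the values at the radius $\tau^jr$, and let $M_0\ge8C_1$. As long as $|\lambda_j-\lambda_0|\le|\lambda_0|/2$, we have $d_{j+1}\le\frac12d_j+2|\lambda_0|r_0^2\tau^{2j}$. Hence the sum of these $d_j$ is at most $(2/M_0+8r_0^2)|\lambda_0|$. Given $\eta>0$, we choose $M_0$ large and then $r_0$ small, with $M_0r_0^2\le\frac14$. By induction the condition on $\lambda_j$ holds for all $j$, and
\begin{equation}\label{eq:close}
 \fint_{B_s^+}|D^2u-\lambda_0\,e\otimes e|^2dx\le\eta^2\lambda_0^2\qquad\text{for all }s\le r.
\end{equation}
For small $\eta$, Sobolev's embedding shows $u/\lambda_0>0$ in $B_{s/4}(p+\frac s2e)$. Thus $\U$ is harmonic in this ball. By \eqref{eq:close} and the smallness of $r_0$, its mean value has the sign of $\lambda_0$.
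\end{proof}

If $\lambda(p,r)$ stays bounded, we blow up. The limits are \emph{half-plane minimizers}, that is, minimizers of $\E$ in $\R^2$ among the functions which vanish on $\{x_2\le0\}$. The proofs of Theorem~\ref{thm:LN}(i) and (ii) only use competitors of the form $\varphi v$ and $\varphi w+(1-\varphi)v$ with smooth $\varphi$. These respect the constraint. Therefore (i) and (ii) hold up to the line $\{x_2=0\}$, both for half-plane minimizers and for rescalings of $u$ at a side.

\begin{lemma}\label{lem:half}
Let $v\not\equiv0$ be a half-plane minimizer with $\fint_{B_R}|D^2v|^2dx\le C$ for $R\ge1$. Then $v=\lambda(x_2-c)_+^2/2$ with $\lambda\neq0$ and $c\ge0$.
\end{lemma}
\begin{proof}
If $\overline{\Omega(v)}$ meets $\{x_2=0\}$, let $z$ be a common point. Otherwise let $z$ be any point of $\partial\Omega(v)$. In both cases, small radial deformations about $z$ with compact support are admissible. So is multiplication by smooth functions.

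These are the only variations needed for the monotonicity formula of \cite{DKV,LN}, as we recall. Write $v(z+e^{t+i\vartheta})=e^{2t}V(t,\vartheta)$ and let $f\in C_c^\infty(\R)$. We combine the deformation along $fe^{-2t}(x-z)$ with the multiplication by $1-2sfe^{-2t}$, where $s$ is the variation parameter. The resulting variation of $v$ is $fV_t$. Integration by parts turns the vanishing of the first variation into $W'=4\int(V_{tt}^2+V_{t\vartheta}^2)\,d\vartheta$, where
\[
 2W=\int_0^{2\pi}\!\big(V_{\vartheta\vartheta}^2-4V_\vartheta^2+\chi_{\{V\ne0\}}-3V_{tt}^2-2V_{t\vartheta}^2\big)d\vartheta+\Big(\frac{d}{dt}+2\Big)^{2}\int_0^{2\pi}\!V_t^2\,d\vartheta
\]
in the sense of distributions.

The rescalings $v_{z,r}$ are bounded in $H^{2,2}_{loc}$ as $r\to\infty$ by assumption. They are also bounded as $r\to0$. For $z_2>0$ this is the $C^{1,1}$ regularity. For $z_2=0$ we note that the proof of Lemma~\ref{lem:sign} applies to $v$, without the term $|\lambda(r)|r^2$ in \eqref{eq:iter}. Hence $d$ is bounded, and either $|\lambda|<M_0(1+d)$ for all small radii or \eqref{eq:close} holds.

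Consequently $W$ is bounded, and the limits of $v_{z,r}$ for $r\to0$ and $r\to\infty$ are two-homogeneous. For such a limit $V''''+4V''=0$ on each component of its support in the unit circle, with clamped end points. Thus $2W$ is the length of the support. A clamped solution on an arc of length $\ell$ exists only if $\sin\ell\,(\sin\ell-\ell\cos\ell)=0$, which forces $\ell\ge\pi$. By (ii), $W\ge\pi/2$ in the limit $r\to0$. Since $v$ vanishes on a half plane, $W\le\pi/2$ in the limit $r\to\infty$. Therefore $W$ is constant. Then $V_t$ is constant, and it is zero because the rescalings are bounded. Finally, the clamped solutions on an arc of length $\pi$ are the multiples of $\sin^2\vartheta$.
\end{proof}

\begin{theorem}\label{thm:wall}
The set $\{x\in\Omega^*(u):\U(x)=0\}$ has no accumulation point on an open side of $D$.
\end{theorem}
\begin{proof}
Suppose that the zeros $p_k+\frac{s_k}2e$ converge to such a point, with $p_k$ on the side and $s_k\to0$. Fix a small $r_1\le r_0$. By Lemma~\ref{lem:sign}, we have $|\lambda(p_k,r)|<M_0(1+d(p_k,r))$ for $s_k\le r\le r_1$. For these radii \eqref{eq:iter} gives $d(p_k,\tau r)\le\frac12d(p_k,r)+C$. Hence $d$ and $\lambda$ are bounded on $[s_k,r_1]$, uniformly in $k$.

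Thus, after a rotation, a subsequence of $u_{p_k,s_k}$ converges to a half-plane minimizer $v$ with the growth required in Lemma~\ref{lem:half}. By Lemma~\ref{lem:limit}(a), the point $(0,\frac12)$ lies in $\overline{\Omega(v)}$. By Lemma~\ref{lem:half}, it is a regular point or a point of $\Omega(v)$ with $\Delta v\ne0$. Both cases contradict Lemma~\ref{lem:limit}(a).
\end{proof}

\section{Nodal Lines and Junction Points}\label{sec:junction}
In this section we show that a nodal line of $\U$ can reach a junction point only if corners accumulate there. Otherwise a blow-up yields an entire minimizer with smooth free boundary and an unbounded nodal line. We exclude this by a second variation. For the use of stability in the second order problem we refer to \cite{CJK}.

\begin{lemma}\label{lem:stab}
Let $v$ minimize $\E$ in $\R^2$ and suppose that all its free boundary points are regular. Let $h:=\Delta v$, let $\nu$ be the inner normal of $\Omega:=\Omega(v)$ and set $b:=\frac12\partial_\nu(1-h^2)$. If $w\in C^\infty(\overline\Omega)$ has compact support and vanishes on $\partial\Omega$, then
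\[
 \int_{\partial\Omega}b\,(\partial_\nu w)^2dS\le\int_\Omega|\Delta w|^2dx .
\]
\end{lemma}
\begin{proof}
Choose $\xi\in C_c^\infty(\R^2,\R^2)$ with $\xi=h\,\partial_\nu w\,\nu$ on $\partial\Omega$. Since $D^2v=h\,\nu\otimes\nu$ and $h^2=1$ there, $w-\xi\cdot\nabla v$ is clamped on $\partial\Omega$. Hence
\[
 v_t:=\big(v+t(w-\xi\cdot\nabla v)\big)\circ(\mathrm{id}+t\xi)\quad\text{on }\Omega_t:=(\mathrm{id}+t\xi)^{-1}(\Omega),
\]
extended by zero, is a competitor. By analyticity, $h$ extends harmonically across $\partial\Omega$. In $\Omega_t$ we write
\[
 |\Delta v_t|^2+1=|\Delta v_t-h|^2+2h\Delta v_t+(1-h^2)
\]
and integrate over the part of $\Omega_t$ in a large ball. The first term contributes $t^2\int_\Omega|\Delta w|^2dx+o(t^2)$. The integral of the second term does not depend on $t$, since $v_t-v$ has compact support in the region where $h$ is harmonic. Finally, $1-h^2=2bs+O(s^2)$ at the signed distance $s$ from $\partial\Omega$. Thus the integral of the third term changes by $-t^2\int_{\partial\Omega}b\,(\xi\cdot\nu)^2dS+o(t^2)$. The minimality of $v$ proves the claim.
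\end{proof}

We now fix $M\ge1$ and define
\[
 \Pp:=\{\lambda(e\cdot x)^2/2:\ 1\le\lambda\le M,\ |e|=1\},\qquad
 \beta(v,x,r):=\min_{P\in\Pp}\|v_{x,r}-P\|_{L^\infty(B_1)} .
\]
Let $\delta=\delta(M)>0$ be small. We require that every two-homogeneous minimizer with $\beta(\cdot,0,1)\le\delta$ is a polynomial, and that every polynomial of degree at most two with $\beta(\cdot,0,1)\le\delta$ has Laplacian at least $\frac12$. Further smallness conditions appear below. If $\beta(v,x,r)\le\delta$ and $e$ is a corresponding direction, then $v>0$ on the two \emph{caps}
\[
 \{z\in B_r(x):\ \pm e\cdot(z-x)>\sqrt{2\delta}\,r\}.
\]

\begin{definition}
The class $\Cc$ consists of the minimizers $v$ of $\E$ in $\R^2$ such that
\begin{itemize}
\item $|D^2v|\le M$ and all free boundary points of $v$ are regular,
\item $\beta(v,0,1)=\delta$ and $\beta(v,0,r)\le\delta$ for all $r\ge1$,
\item $\Delta v=0$ on an unbounded connected set $\Gamma$ with $0\in\Gamma\subset\Omega(v)$.
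\end{itemize}
\end{definition}

\begin{lemma}\label{lem:compact}
Let $v_k$ be minimizers of $\E$ or rescalings $u_{x_k,r_k}$ with $r_k\to0$, and let $R_k\to\infty$. Suppose that in $B_{R_k}$ the function $v_k$ has no corners and satisfies $|D^2v_k|\le M$. Suppose further that $\beta(v_k,0,1)=\delta$, that $\beta(v_k,0,r)\le\delta$ for $1\le r\le R_k$, and that $\U_k$ vanishes on a connected set $\Gamma_k\subset\Omega^*(v_k)$ joining $0$ to $\partial B_{R_k}$. Then a subsequence converges to an element of $\Cc$. In particular, $\Cc$ is compact.
\end{lemma}
\begin{proof}
A subsequence converges to a minimizer $v$ with the same bounds on $D^2v$ and $\beta$. By Lemma~\ref{lem:limit}(b), $v$ has no corners. We may assume that the closures of $\Gamma_k$ converge in the Riemann sphere to a continuum containing $0$ and $\infty$. The component $\Gamma$ of $0$ in its finite part is unbounded.

Suppose that $v$ has a free boundary point $z$ with polynomial blow-up. The limits of $v_{z,r}$ as $r\to\infty$ are two-homogeneous minimizers, so that $W(v,z,\cdot)\le\pi$. Hence $W(v,z,\cdot)\equiv\pi$ and $v$ is a quadratic polynomial, with $\Delta v\ge\frac12$. By Lemma~\ref{lem:limit}(a), $v$ and $\nabla v$ vanish on $\Gamma$. This implies $v\in\Pp$ and contradicts $\beta(v,0,1)=\delta$.

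Thus all free boundary points of $v$ are regular. Lemma~\ref{lem:limit}(a) now shows that $\Gamma\subset\Omega(v)$ and that $\Delta v=0$ on $\Gamma$.
\end{proof}

Let $v\in\Cc$. Its free boundary is not empty, since otherwise $v$ would be a harmonic quadratic polynomial. The function $h=\Delta v$ is bounded and harmonic in $\Omega(v)$ and has boundary values $\pm1$. As the complement of $\Omega(v)$ contains a disk, the maximum principle applies. We obtain $|h|\le1$ and therefore
\[
 b\ge0\quad\text{on }\partial\Omega(v).
\]
For a function $G\ge0$ on $\Omega(v)$ we set
\[
 g(x,r):=\inf\{G(z):\ z\in B_{r/2}(x),\ v(z)\ge r^2/16\}.
\]
The next lemma shows that each element of $\Cc$ contributes a definite amount to the left hand side in Lemma~\ref{lem:stab}.

\begin{lemma}\label{lem:local}
There are $L\ge1$ and $c>0$ with the following property. If $v\in\Cc$, and if $G\ge0$ is harmonic in $\Omega(v)\cap B_L$ and vanishes on $\partial\Omega(v)\cap B_L$, then
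\[
 \int_{\partial\Omega(v)\cap B_L}b\,(\partial_\nu G)^2dS\ge c\,g(0,1)^2 .
\]
\end{lemma}
\begin{proof}
Let $v\in\Cc$ and let $U$ be the component of $\Omega(v)$ containing $0$. We claim that $U$ contains a cap of $B_1$. For $1\le r\le r'\le2r$, each cap of $B_{r'}$ meets a cap of $B_r$. If the claim fails, $U$ therefore meets no cap at all, and $U\cap B_r$ lies in a strip of width $2\sqrt{2\delta}\,r$ for all $r\ge1$. The function $v$ is biharmonic in $U$ and clamped on $\partial U$. The inequalities of Caccioppoli and Poincar\'e give
\[
 \int_{U\cap B_r}|D^2v|^2dx\le C\int_{U\cap B_{2r}}\Big(\frac{|\nabla v|^2}{r^2}+\frac{v^2}{r^4}\Big)dx\le C\delta\int_{U\cap B_{4r}}|D^2v|^2dx .
\]
If $C\delta<1/16$, iteration and $|D^2v|\le M$ show that $D^2v=0$ in $U$. This is impossible, and the claim follows. Thus $U$ contains a point $z_0\in B_{1/2}$ with $v(z_0)>1/16$.

Suppose that the lemma fails with $L=k$ and $c=1/k$ for functions $v_k$ and $G_k$. By Lemma~\ref{lem:compact} we may assume $v_k\to v\in\Cc$. Choose $U$ and $z_0$ as above and a point $z\in\partial U$. Near $z$, the free boundaries of $v_k$ are $C^{1,\gamma}$ graphs with uniform bounds. The harmonic functions $G_k$ and $1-h(z)\Delta v_k$ are nonnegative and vanish on these graphs. The second one equals $1$ at the origin. We apply Harnack's inequality along fixed paths in $U$ and then Hopf's lemma. This gives $b_k\ge c'$ and $\partial_\nu G_k\ge c'G_k(z_0)\ge c'g_k(0,1)$ on arcs of fixed length, a contradiction.
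\end{proof}

\begin{theorem}\label{thm:liouville}
If $\delta=\delta(M)$ is sufficiently small, the class $\Cc$ is empty.
\end{theorem}
\begin{proof}
Let $v\in\Cc$. For $x\in\Gamma$ we define
\[
 \rho(x):=\inf\{s>0:\ \beta(v,x,r)\le\delta\text{ for all }r\ge s\}.
\]

\emph{Step 1: $\rho(x)=o(|x|)$ as $x\to\infty$ in $\Gamma$, and $v_{x,\rho(x)}\in\Cc$ for large $|x|$.}
Any limit $P$ of $v_{0,r}$ as $r\to\infty$ is a homogeneous polynomial with $\Delta P\ge\frac12$. By Lemma~\ref{lem:limit}(a), the corresponding limit points of $\Gamma/r$ lie in $\{P=|\nabla P|=0\}$. Since $\Gamma$ is connected and unbounded, this set is a line and $P\in\Pp$. Now let $x_k\in\Gamma$, $|x_k|\to\infty$ and $r_k\ge\varepsilon|x_k|$. Along a subsequence, $v_{0,r_k}\to P$ and $x_k/r_k$ tends to a point of this line. Hence $\beta(v,x_k,r_k)\to0$, which proves the first assertion. As $x\in\Omega(v)$, we have $\beta(v,x,r)\to\infty$ for $r\to0$. Thus $\rho(x)>0$ and $\beta(v,x,\rho(x))=\delta$, which proves the second.

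\emph{Step 2: a test function.}
For large $R$, let $G$ be the bounded harmonic function in $\Omega(v)\cap B_{5R}$ with $G=0$ on $\partial\Omega(v)$ and $G=R$ on $\partial B_{5R}$. Let $\eta\in C_c^\infty(B_{4R})$ be a standard cut-off function with $\eta=1$ on $B_{3R}$. Lemma~\ref{lem:stab} with $w=\eta G$, the sign of $b$ and Caccioppoli's inequality yield
\begin{equation}\label{eq:upper}
 \int_{\partial\Omega(v)\cap B_{3R}}b\,(\partial_\nu G)^2dS\le\int_{\Omega(v)}|2\nabla\eta\cdot\nabla G+G\Delta\eta|^2dx\le C
\end{equation}
with an absolute constant $C$.

\emph{Step 3: for $x\in\Gamma$ with $R\le|x|\le2R$ there holds}
\begin{equation}\label{eq:growth}
 g(x,\rho(x))\ge cR\,(\rho(x)/R)^{4/3}.
\end{equation}
Let $\rho(x)\le r\le R$. Each cap of $B_r(x)$ contains a point $x\pm0.45\,re$, at which $G\ge g(x,r)$. Harnack's inequality and the usual barrier show that $G(z)\ge c\,g(x,r)\dist(z,\partial S)/r$ for each cap $S$ and all $z\in S\cap B_{r/2}(x)$.

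Let $0<\tau<1$ and $\tau r\le s\le r$. If $\delta$ is small in terms of $\tau$ and $M$, then each $z\in B_{s/2}(x)$ with $v(z)\ge s^2/16$ lies in a cap, at distance at least $\tau r/(8\sqrt M)$ from its boundary. Hence $g(x,s)\ge c_0\tau g(x,r)$ with $c_0=c_0(M)$. We fix $\tau$ such that $c_0\tau\ge\tau^{4/3}$, and then we fix $\delta$. The barrier in the caps of $B_{5R}(0)$, on whose curved boundary $G=R$, gives $g(x,R)\ge cR$. Iteration proves \eqref{eq:growth}.

\emph{Step 4: conclusion.}
By Vitali's lemma there are points $x_i\in\Gamma$ with $R\le|x_i|\le2R$ such that, with $\rho_i:=\rho(x_i)$, the balls $B_{L\rho_i}(x_i)$ are disjoint and the balls $B_{5L\rho_i}(x_i)$ cover this part of $\Gamma$. Since $\Gamma$ meets every circle around the origin, $\sum_i\rho_i\ge R/(10L)$. For large $R$ the balls lie in $B_{3R}$. We apply Lemma~\ref{lem:local} to each $v_{x_i,\rho_i}$ and use \eqref{eq:upper} and \eqref{eq:growth}. This gives
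\[
 C\ge c\sum_i\frac{g(x_i,\rho_i)^2}{\rho_i^2}\ge c\sum_i\Big(\frac{\rho_i}R\Big)^{2/3}\ge\frac{c}{10L}\Big(\sup_i\frac{\rho_i}R\Big)^{-1/3}.
\]
By Step~1, the right hand side tends to infinity with $R$.
\end{proof}

\begin{theorem}\label{thm:nodal}
Let $\gamma$ be a connected subset of $\{x\in\Omega^*(u):\U(x)=0\}$. Then every point $x_0\in(\overline\gamma\cap D)\setminus\Omega^*(u)$ is a corner or a limit of corners.
\end{theorem}
\begin{proof}
The point $x_0$ lies on the free boundary. It is not regular, since $|\U|$ tends to $1$ at regular points. Suppose that $x_0$ is a junction point with a neighbourhood free of corners. Choose $M\ge1$ with $|D^2u|\le M$ near $x_0$. Replacing $u$ by $-u$ if necessary, we find a small $r_1$ such that $\beta(u,x_0,r)\le\delta/2$ for $r\le r_1$. Let $x_k\in\gamma$ tend to $x_0$ and set
\[
 r_k:=\inf\{s>0:\ \beta(u,x_k,r)\le\delta\text{ for all }s\le r\le r_1\}.
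\]
Then $r_k\to0$. Since $u$ is smooth near $x_k$ and $\U(x_k)=0$, the functions $u_{x_k,r}$ either diverge or tend to a harmonic polynomial as $r\to0$. Hence $r_k>0$ and $\beta(u,x_k,r_k)=\delta$. The set $\gamma$ has positive diameter, so Lemma~\ref{lem:compact} applies to $u_{x_k,r_k}$. This contradicts Theorem~\ref{thm:liouville}.
\end{proof}

\section{The Eigenfunctions of the Container near a Vertex}\label{sec:vertex}
From now on, $D$ coincides near the origin with the sector $\Sigma=\{0<\vartheta<\alpha\}$, where $\alpha<\alpha_c$. We denote by $X$ the finite dimensional eigenspace of $\Lambda(D)$, and we write $\|\cdot\|_\Sigma$ for the norm of $H^{2,2}(\Sigma\cap B_1)$. It is classical that eigenfunctions oscillate near the vertex \cite{Mo,KKM}. We need this fact for the trace of their Laplacian, uniformly in $X$.

A \emph{mode} is a clamped biharmonic function $r^{1+z}\Phi(\vartheta)$ in $\Sigma$ with $\re z>0$. Modes exist precisely for the roots $z\ne1$ of
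\begin{equation}\label{eq:char}
 \sin(z\alpha)=\pm z\sin\alpha .
\end{equation}
Since $|\sin t|/t\le|\cos t_1|<\sin\alpha/\alpha$ for $t\ge\pi$, none of these roots is real. They are simple, because a multiple root satisfies $\alpha\cos(z\alpha)=\pm\sin\alpha$ and is therefore real. The Laplacian of a mode is a nonzero multiple of $r^{z-1}\cos((z-1)(\vartheta-\frac\alpha2))$ or of $r^{z-1}\sin((z-1)(\vartheta-\frac\alpha2))$. As $z$ is not real, it does not vanish at $\vartheta=0$.

\begin{lemma}\label{lem:vertex}
There are $a,c>0$ such that $\|\varphi(r\cdot)\|_\Sigma\ge cr^a\|\nabla\varphi\|_{L^2(D)}$ for all $\varphi\in X$ and all small $r$. If $\varphi_k\in X\setminus\{0\}$ and $r_k\to0$, then a subsequence of $\varphi_k(r_k\cdot)/\|\varphi_k(r_k\cdot)\|_\Sigma$ converges in $H^{2,2}(\Sigma\cap B_1)$ to a finite sum $\psi\ne0$ of modes. The function $\Delta\psi$ takes both signs on the segment $(0,\frac12)\times\{0\}$.
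\end{lemma}
\begin{proof}
We first show that no $\varphi\in X\setminus\{0\}$ vanishes to infinite order at the vertex (compare \cite{KKM}). Suppose that $\varphi$ does. Let $\eta$ be a cut-off function for $B_{s}$ which equals $1$ on $B_{s/2}$, and set $h:=\Delta(\eta\varphi)$ and $f:=r^2\Delta h$. In this paragraph we measure $\vartheta$ from the bisector. The Mellin transforms $\hat h=\int_0^\infty h\,r^{-z}dr$ and $\hat f=\int_0^\infty f\,r^{-z}dr$ satisfy
\[
 \hat h''+(z-1)^2\hat h=\hat f,\qquad\int_{-\alpha/2}^{\alpha/2}\hat h\,e^{\pm i(z+1)\vartheta}d\vartheta=0 .
\]
The second identity holds since $\eta\varphi$ is clamped. Let $\re z=j\pi/\alpha$ with an integer $j\ge1$. Convolution with the bounded fundamental solution yields a particular solution of size at most $C\|\hat f\|_{L^2}/|z|$. The function $\hat h$ differs from it by $A\cos((z-1)\vartheta)+B\sin((z-1)\vartheta)$. In the two integral conditions, $A$ and $B$ have the coefficients $(z\sin\alpha\pm\sin(z\alpha))/(2z)$. On our line $\sin(z\alpha)$ is imaginary, so that $|z\sin\alpha\pm\sin(z\alpha)|\ge ce^{\alpha|\im z|}$. Hence $\|\hat h\|_{L^2}\le C\|\hat f\|_{L^2}$, uniformly in $j$ and $\im z$. By Plancherel's theorem,
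\[
 \|r^{-j\pi/\alpha}h\|_{L^2(\Sigma)}\le C\|r^{2-j\pi/\alpha}\Delta h\|_{L^2(\Sigma)} .
\]
The function $\Delta h+\Lambda(D)h$ is supported in $\{s/2\le r\le s\}$. For small $s$ we absorb the term $\Lambda(D)h$ and let $j\to\infty$. Then $\Delta\varphi=0$ near the vertex. Since $\varphi$ is clamped and analytic, $\varphi\equiv0$.

By Kondrat'ev's expansion \cite{Ko}, each $\varphi\in X\setminus\{0\}$ therefore has a leading part $\ell\ne0$. It is a sum of modes with a common value $a(\varphi)$ of $1+\re z$, and $\|(\varphi-\ell)(r\cdot)\|_\Sigma=o(r^{a(\varphi)})$. We choose a basis $\varphi^1,\dots,\varphi^m$ of $X$ whose leading parts $\ell^i$, of orders $a_i$, are linearly independent. A dilation by $r$ multiplies a mode by $r^{1+z}$. Hence $\|\sum c_i\ell^i(r\cdot)\|_\Sigma$ is comparable to $\sum|c_i|r^{a_i}$, and the remainders are small compared with this sum. The functions $\ell^i(r\cdot)$ stay in a finite dimensional space of sums of modes. This proves the first two assertions with $a=\max a_i$.

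Finally, $\Delta\psi(r,0)=r^{a'}(T(\log r)+o(1))$ as $r\to0$, where $T\not\equiv0$ is a real trigonometric sum without constant term. Since $T$ is almost periodic and has mean zero, $\Delta\psi(r,0)$ changes its sign infinitely often.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $\psi$ be as above and let $I\subset(0,\frac12)$ be a compact interval. For all small $s>0$, the segment $I\times\{s\}$ lies in $\Omega(\psi)$.
\end{lemma}
\begin{proof}
The function $f=\psi/x_2^2$ is analytic across $I\times\{0\}$. Let $f_0$ be its leading Taylor polynomial at a point of this segment. Then $x_2^2f_0$ is biharmonic. We claim that $f_0$ has no repeated real linear factor. The factor $x_2^2$ is excluded by uniqueness in the Cauchy problem. Any other repeated factor would make $x_2^2f_0$ a mode in a sector of some opening $\alpha'\in(0,\pi)$, with an integer $z\ge3$. This contradicts \eqref{eq:char}, because $|\sin(z\alpha')|<z\sin\alpha'$.

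Hence $f_0$ is a nonzero constant or has no critical point except the origin. It follows that $f$ and $\nabla f$ have no common zero in a punctured neighbourhood of our point. The compactness of $I$ proves the lemma.
\end{proof}

\section{Corners of the Free Boundary}\label{sec:main}
We now combine the previous sections. At each scale between a power of $\kappa$ and a fixed radius, we trap a nodal line of $\U$ in a small rectangle which rests on a side of $D$.

\begin{theorem}\label{thm:main}
Let $D\subset\R^2$ be a simple polygon with an interior angle $\alpha<\alpha_c$. There are $c,\kappa_0>0$, depending only on $D$, such that the following holds for every $\kappa\le\kappa_0$ and every solution $u$ of \eqref{Pk}. The free boundary $D\cap\partial\Omega(u)$ has at least $c\log(1/\kappa)$ corners of opening $t_1$, and they can be chosen in pairwise different components of $D\setminus\Omega(u)$.
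\end{theorem}
\begin{proof}
Let $a$ be the exponent from Lemma~\ref{lem:vertex}. It suffices to find $\tau\in(0,1)$ with the following property: whenever $\kappa^{1/(2a)}\le r\le\tau$, the annulus $\{\tau r<|x|<r\}$ contains a component of $D\setminus\Omega(u)$ with a corner. Indeed, there are at least $c\log(1/\kappa)$ disjoint annuli of this kind. Suppose that the property fails with $\tau=1/k$ for $\kappa_k$, $u_k$ and $r_k$. Then $r_k\to0$ and $\kappa_k\to0$. We write $\U_k:=\Delta u_k+\J(u_k)u_k$.

\emph{Step 1: the limit.}
Let $\varphi_k$ be the orthogonal projection of $u_k$ onto $X$. The gap above the first eigenvalue and \eqref{eq:Lambda} give
\[
 c\int_D|D^2(u_k-\varphi_k)|^2dx\le\int_D\big(|\Delta u_k|^2-\Lambda(D)|\nabla u_k|^2\big)dx\le|D| .
\]
Hence $\|\nabla\varphi_k\|_{L^2}\ge\frac12\kappa_k^{-1/2}$ for large $k$, and Poincar\'e's inequality gives $\|(u_k-\varphi_k)(r_k\cdot)\|_\Sigma\le Cr_k$. By Lemma~\ref{lem:vertex},
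\[
 A_k:=\|\varphi_k(r_k\cdot)\|_\Sigma\ge cr_k^a\kappa_k^{-1/2}\ge c .
\]
Thus, along a subsequence, $u_k(r_k\cdot)/A_k\to\psi$ in $H^{2,2}(\Sigma\cap B_1)$, and $A_k/r_k^2\to\infty$. By Lemma~\ref{lem:basic}(c), the convergence also holds in $C^1_{loc}(\Sigma\cap B_1)$. Consequently, each compact subset of $\Omega(\psi)\cap B_1$ lies in $r_k^{-1}\Omega(u_k)$ for large $k$. On such a set, the harmonic functions $r_k^2A_k^{-1}\U_k(r_k\cdot)$ converge smoothly to $\Delta\psi$.

\emph{Step 2: a rectangle.}
Choose points $p_\pm\in(0,\frac12)\times\{0\}$ with $\pm\Delta\psi(p_\pm)>0$, and let $I\times\{0\}$ be the segment between them. The function $\psi$ is smooth up to the side, and $D^2\psi(p_\pm)=\Delta\psi(p_\pm)\,e_2\otimes e_2$. Fix a small $\varrho>0$. Since $A_k/r_k^2\to\infty$, the function $u_k$ satisfies the hypothesis of Lemma~\ref{lem:sign} at the points $r_kp_\pm$ with the radius $r_k\varrho$ for large $k$.

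By Lemma~\ref{lem:layer} and the analyticity of $\Delta\psi$, we can choose $s\in(0,\varrho/2)$ such that $I\times\{s\}\subset\Omega(\psi)$ and such that $\Delta\psi$ has only simple zeros along this segment, none of them at an end point. Let $V_k:=r_k(I^\circ\times(0,s))$. For large $k$, this rectangle lies in the annulus $\{r_k/k<|x|<r_k\}$, and $\partial V_k\cap D\subset\Omega(u_k)$. The function $\U_k$ is positive on one vertical side and negative on the other. On the upper side it has only simple zeros, and their number is odd.

\emph{Step 3: a corner in the rectangle.}
Consider the components of $\{\U_k=0\}\cap\Omega^*(u_k)\cap\overline{V_k}$ which meet the upper side. Since $\U_k$ is harmonic and not constant near them, they are locally finite graphs. Their vertices have even degree, except for the zeros on the upper side, which have degree one. A finite graph has an even number of vertices of odd degree. Hence one component $\gamma$ is not compact, and it has a limit point $x_0\in\overline{V_k}\setminus\Omega^*(u_k)$.

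By Theorem~\ref{thm:wall}, $x_0$ does not lie on the lower side. By Step~2, it does not lie on the other three sides. Thus $x_0\in V_k$, and Theorem~\ref{thm:nodal} provides a corner in $V_k$. Its component in $D\setminus\Omega(u_k)$ is contained in $V_k$, because $\partial V_k\cap D\subset\Omega(u_k)$. This contradicts the choice of $u_k$ and $r_k$.
\end{proof}

We return to the problem with a volume constraint.

\begin{corollary}
Let $D$ be as in Theorem~\ref{thm:main}, for instance a square, and let $N\ge1$. There are values $\omega_0<|D|$, arbitrarily close to $|D|$, for which every solution $u$ of \eqref{P} has at least $N$ branch points in $D$. The optimal domain $\Omega(u)$ has a reentrant corner at each of them, and $|\Delta u|$ has no positive lower bound in any inner neighbourhood of the free boundary.
\end{corollary}
\begin{proof}
Let $u_\kappa$ solve \eqref{Pk} for a small $\kappa$ and set $\omega_0:=|\Oo(u_\kappa)|$. Every solution of \eqref{P} with this $\omega_0$ also solves \eqref{Pk}, so that Theorem~\ref{thm:main} applies. The presence of a corner implies $\omega_0<|D|$. By \eqref{eq:Lambda}, the limits of $\sqrt\kappa\,u_\kappa$ as $\kappa\to0$ are eigenfunctions of $D$. They are nonzero almost everywhere, and hence $\omega_0\to|D|$. Finally, the Laplacian of the corner profile is $1-2\vartheta/t_1$. Therefore $\Delta u$ has zeros in $\Omega(u)$ arbitrarily close to each corner.
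\end{proof}

\begin{remark}
Our result is two-dimensional, and it covers only those volumes $\omega_0$ which arise from \eqref{Pk}. We do not prove that every $\omega_0$ close to $|D|$ is of this kind. Neither do we obtain an upper bound for the number of corners. Such a bound would require excluding the accumulation of corners at junction points.
\end{remark}

\end{document}
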